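# The Limit of Balancedness under Sharpness-Aware Minimization: Any Rank, Finite Steps, Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) changes the relative scale of the factors in models such as LoRA. Li, Zhang and He (2024) computed the instantaneous drift of this *balancedness* for vector factors, an infinitesimal step size, and iterates assumed to be bounded. We determine where the drift leads, for the discrete stochastic algorithm at any rank. For confining losses with nondegenerate gradient noise, we prove that i) the iterates stay bounded for exponentially many steps with high probability; and ii) SAM selects the factorization with the smallest expected stochastic gradient norm, which is unique up to rotation. Selection holds in time average for nonconvex losses with Lipschitz Hessians, from every initialization. Throughout the basin of a nondegenerate minimizer it holds for the last iterate, with error $O(e^{-c\eta\rho t}+\rho+\eta/\rho)$ at step size $\eta$ and radius $\rho$. Both the time scale and the error floor are optimal. The limiting balancedness can be any real number, so SAM can also unbalance a balanced model.

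## 1 Introduction

SAM (Foret et al., 2021) updates the parameters with a gradient taken at an adversarially perturbed point. Its implicit regularization is particularly visible on scale-invariant problems,

$$\min_{X\in\mathbb R^{d_1\times r},\,Y\in\mathbb R^{d_2\times r}} f(XY^\top)=\mathbb E_\xi\big[f_\xi(XY^\top)\big],\tag{1}$$

where the loss leaves the choice of factorization to the optimizer. Li, Zhang and He (2024) study two cases: the non-overparametrized problem (NOP), with $r=1$, and the overparametrized problem (OP), with $d_1=d_2=1$.

Their main result for NOP (Theorem 2 there) concerns the balancedness $\mathcal B=\frac12(\|X\|^2-\|Y\|^2)$. Along a bounded trajectory with stochastic gradients $(g_X,g_Y)$, in the limit $\eta\to0$,

$$\frac{d\mathcal B_t}{dt}=\rho\,\frac{\|g_X\|^2-\|g_Y\|^2}{\sqrt{\|g_X\|^2+\|g_Y\|^2}}+O(\rho^2).\tag{2}$$

They deduce that $|\mathcal B_t|$ decreases above a threshold that depends on the current iterate and minibatch. Cao, Atarashi and Kashima (2025) extend (2) to tensorized models.

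These results describe one instant of a limiting flow. This leaves two questions. (**Q1**) *Does SAM with a positive step size control its own iterates over the long times that balancing requires?* (**Q2**) *Which factorization does it reach, how fast, and how accurately?*

We answer both for problem (1) at any rank. Our contributions are as follows.

- **Stability.** Boundedness is proved for $e^{\Omega(1/\eta)}$ steps. The whole matrix $X^\top X-Y^\top Y$ enters an explicit region at an explicit speed (Theorem 1).
- **Exact limit.** SAM approaches the global minimizer of the expected stochastic gradient norm among all factorizations of the learned matrix. We give a global bound in time average and an exponential bound for the last iterate (Theorem 2).
- **Optimality.** A $2\times2$ example attains the last-iterate bound and realizes any limiting balancedness (Theorem 3).
- **Other models.** For OP, balancedness decays exponentially (Theorem 4). For general smooth scale-invariant models, the mean drift in (2) becomes small on average (Theorem 5).

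**Notation.** Norms and inner products are Euclidean or Frobenius. We write $\operatorname{sym}A=(A+A^\top)/2$. The $r$-th singular value of $W$ is $s_r(W)$, taken to be zero if $\operatorname{rank}W<r$. Quotients by $\|g\|$ are zero when $g=0$.

### 1.1 Related Work

**Symmetry and noise.** Gradient flow conserves $X^\top X-Y^\top Y$ (Du et al., 2018). Exact formulas for its change in one SGD step appear in Kunin et al. (2021) and Liu (2026). Ziyin et al. (2024) identify a *noise equilibrium* of SGD along each one-parameter symmetry, and observe that it need not balance the norms. The point selected by SAM is a normalized counterpart of their equilibrium. Our uniqueness proof adapts the convexity argument of Kempf and Ness (1979), which was made quantitative by Bürgisser et al. (2019) and applied to linear networks by Lindsey and Menon (2025).

**Implicit regularization of SAM.** The expected gradient norm already appears as a regularizer in the SDE models of Compagnoni et al. (2023) and Luo et al. (2025). These approximate SAM for $O(1/\eta)$ steps, whereas selecting a factorization takes order $1/(\eta\rho)$ steps. Wen et al. (2023) analyze SAM near minimizers at which the gradients used by the algorithm vanish. Our noisy regime is complementary.

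**Slow motion along minimizers.** Projecting the iterates onto a manifold of minimizers is the method of Katzenberger (1991) and Li, Wang and Arora (2022). For label-noise SGD, Damian et al. (2021) prove approximate stationarity for a regularized loss, and Gatmiry et al. (2024) prove global sharpness minimization in certain two-layer networks. We also use the drift method of Hajek (1982) and the Moreau envelope method of Davis and Drusvyatskiy (2019).

## 2 Preliminaries

### 2.1 The SAM Iteration

Write $Z=(X,Y)$, $W=XY^\top$, $h_\xi(Z)=f_\xi(W)$ and $h=\mathbb Eh_\xi$. The index $\xi$ is a minibatch of any size, drawn i.i.d. across steps. With $G=\nabla f_\xi(W)$, the stochastic gradient is $g=(g_X,g_Y)=(GY,G^\top X)$. One step of SAM is

$$\epsilon=\rho\, g/\|g\|,\qquad \tilde g=\nabla h_\xi(Z+\epsilon),\qquad Z^+=Z-\eta\tilde g.\tag{3}$$

The iterates are $Z_0,Z_1,\dots$, with $Z_0$ deterministic. Since (3) commutes with the rotations $ZO=(XO,YO)$, where $O$ is orthogonal, we use the distance $\operatorname{dist}(Z,Z')=\min_O\|ZO-Z'\|$.

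### 2.2 Balancedness in Discrete Time

Define the matrix balancedness, the expected gradient norm, and the normalized gradient imbalance by

$$B(Z)=\tfrac12(X^\top X-Y^\top Y),\qquad R(Z)=\mathbb E\|g\|,\qquad M(Z)=\mathbb E\,\frac{g_Y^\top g_Y-g_X^\top g_X}{\|g\|}.$$

Thus $\mathcal B=\operatorname{tr}B$.

**Lemma 1.** *For all $\eta,\rho$ and every minibatch,*

$$B^+-B=\eta\operatorname{sym}(\epsilon_X^\top\tilde g_X-\epsilon_Y^\top\tilde g_Y)+\tfrac{\eta^2}{2}(\tilde g_X^\top\tilde g_X-\tilde g_Y^\top\tilde g_Y).\tag{4}$$

*Under Assumption 1 below, on bounded sets and for $\eta\le\rho\le1$,*

$$\|B^+-B\|=O(\eta\rho),\qquad \mathbb E[B^+-B]=-\eta\rho M+O(\eta\rho^2+\eta^2).\tag{5}$$

Taking the trace of (4), dividing by $\eta$ and letting $\eta\to0$ recovers (2).

### 2.3 Assumptions and Conventions

**Assumption 1.** Every $\nabla f_\xi$ is $L$-Lipschitz, and $\|\nabla f_\xi(0)\|\le L$.

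**Assumption 2.** On matrices $W$ of rank at most $r$:

(i) there are $D,\gamma>0$ such that $\langle\nabla f(W),W\rangle\ge\gamma$ whenever $\|W\|\ge D$;

(ii) $\mathbb E[GG^\top]$ and $\mathbb E[G^\top G]$ are positive definite.

For a finite training set, Assumption 1 is the smoothness condition of Li, Zhang and He. Condition (i) holds for every convex $f$ with a nonempty bounded set of minimizers, and it permits arbitrary nonconvexity on a bounded region. Condition (ii) requires noise in all row and column directions, which is weaker than a nonsingular covariance of $G$.

Constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the problem and on $Z_0$. They never depend on $\eta,\rho,t,T$. Parameters are **admissible** if

$$0<\rho\le c_0,\qquad 0<\eta\le c_0\rho,\qquad 1\le T\le e^{c_0/\eta},$$

for a sufficiently small constant $c_0$ of this kind. An event is **typical** if its probability is at least $1-e^{-c/\eta}$.

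## 3 SAM for Non-Overparametrized Problems of Any Rank

The results of this section hold for all $d_1,d_2,r$. We begin with Q1.

Among matrices of rank at most $r$, let $\ell$ be the maximum of $f$ on $\{\|W\|\le D\}\cup\{W_0\}$, and let $\mathcal K=\{f\le\ell+2\}$. This set is compact, because (i) gives $f(sW)\ge f(W)+\gamma\log s$ for $\|W\|=D$ and $s\ge1$. Choose $\omega,\Gamma,\sigma>0$ such that, on $\mathcal K$,

$$\|W\|\le\omega,\qquad \|G\|\le\Gamma,\qquad \mathbb E[GG^\top]\succeq\sigma^2I,\qquad \mathbb E[G^\top G]\succeq\sigma^2I.\tag{6}$$

**Theorem 1 (Stability).** *Suppose Assumptions 1 and 2 hold. Put $\kappa=\sigma^2/(\Gamma r^{1/4})$ and $K=\sqrt{2r}\,\omega\Gamma^2/\sigma^2$. For any $Z_0$ and admissible parameters, there is a typical event on which, for all $t\le T$, we have $W_t\in\mathcal K$, $\|Z_t\|\le C$, and*

$$\|B_t\|^{1/2}\le1+\max\Big\{\|B_0\|^{1/2}-\frac{\kappa\eta\rho t}{10},\ K^{1/2}\Big\}.\tag{7}$$

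The threshold $K$ depends on the initialization only through the product $W_0$, which is zero in LoRA. If nondegenerate additive noise is multiplied by a large factor, then $\kappa$ grows proportionally while $K$ stays bounded. This gives a rate for the response to noisy data observed by Li, Zhang and He.

**The selected factorization.** The next lemma identifies the answer to Q2.

**Lemma 2.** *Suppose Assumptions 1 and 2(ii) hold and $\operatorname{rank}W\le r$. Then $R$ has a minimizer $Z^\star(W)$ on $\{XY^\top=W\}$, unique up to rotation. Its rotations are the only factorizations of $W$ with $M=0$. Uniformly over $Z$ in a bounded set, with $W=XY^\top$,*

$$c\operatorname{dist}(Z,Z^\star(W))^2\le R(Z)-R(Z^\star(W))\le C\min\Big\{\|M(Z)\|,\ \frac{\|M(Z)\|^2}{s_r(W)}\Big\}.\tag{8}$$

*The second term of the minimum is omitted when $s_r(W)=0$.*

The last-iterate bound uses one more condition.

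**Assumption 3.** The gradient flow of $h$ from $Z_0$ converges to a point whose product $W_\infty$ has rank $r$. For some $\mu>0$ and all rank-$r$ matrices $W$ near $W_\infty$,

$$f(W)-f(W_\infty)\ge\mu\|W-W_\infty\|^2,\qquad \|P_W\nabla f(W)\|^2\ge\mu\,(f(W)-f(W_\infty)).$$

Here $P_W$ projects onto the tangent space of the rank-$r$ manifold.

For $C^2$ losses, both inequalities hold at any local minimizer whose Hessian on that manifold is positive definite. The initial point may be anywhere in its basin of attraction.

**Theorem 2 (Limit of SAM).** *Suppose Assumptions 1 and 2 hold and the parameters are admissible. Each statement below holds for some typical event $\mathcal E$.*

*(a) Suppose the Hessians $\nabla^2f_\xi$ are Lipschitz, uniformly in $\xi$. For any $Z_0$, the distances $\Delta_t=\operatorname{dist}(Z_t,Z^\star(W_t))$ satisfy*

$$\frac1T\sum_{t<T}\mathbb E\Big[\mathbf 1_{\mathcal E}\big(\Delta_t^4+s_r(W_t)\Delta_t^2\big)\Big]\le C\Big(\frac1{\eta\rho^2T}+\frac{\eta}{\rho^2}+\rho^2\Big).\tag{9}$$

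*(b) Suppose instead that Assumption 3 holds. Then, for every $t\le T$,*

$$\Big(\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{dist}(Z_t,Z^\star(W_\infty))^2\big]\Big)^{1/2}\le C\Big(e^{-c\eta\rho t}+\rho+\frac\eta\rho\Big).\tag{10}$$

Part (a) allows saddle points, rank-deficient products, and trajectories on which $W_t$ does not converge. Its right side is $O(\rho^2)$ for $\eta=\rho^4$ and $T\ge\rho^{-8}$. Part (b) needs no second derivatives. With $\eta=\rho^2$, it gives accuracy $O(\rho)$ after $O(\rho^{-3}\log(1/\rho))$ steps. The same accuracy holds for $\mathcal B_t$, whose target is $\mathcal B^\star(W_\infty)$, where $\mathcal B^\star(W)=\mathcal B(Z^\star(W))$.

**Rank one.** In the setting of (2), the limit has a simple description.

**Corollary 1.** *Let $r=1$. In Theorem 2(a), the bound (9) also holds with $|\mathcal B_t-\mathcal B^\star(W_t)|^2$ in place of $\Delta_t^4+s_r(W_t)\Delta_t^2$. If $W=suv^\top$ with $s>0$ and unit vectors $u,v$, then $Z^\star(W)=(x^\star,y^\star)$ satisfies*

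$$\frac1{\sqrt2}\,\frac{\mathbb E\|Gv\|}{\mathbb E\|G^\top u\|}\le\frac{\|x^\star\|}{\|y^\star\|}\le\sqrt2\,\frac{\mathbb E\|Gv\|}{\mathbb E\|G^\top u\|}.$$

**SAM can create imbalance.** Take $d_1=d_2=2$, $r=1$, and $p,q>0$ with $p+q=1$. Let

$$f_\xi(W)=\tfrac12\|W-e_1e_1^\top\|^2+\langle N_\xi,W\rangle,\qquad N_\xi=\begin{cases}\pm e_1e_2^\top&\text{with probability }p,\\ \pm e_2e_1^\top&\text{with probability }q,\end{cases}\tag{11}$$

with a fair independent sign. Start at the balanced global minimizer $Z_0=(e_1,e_1)$.

**Theorem 3 (Optimality).** *Problem (11) satisfies Assumptions 1–3, and $\mathcal B^\star(W_\infty)=\frac12(q/p-p/q)$. Let $p\ne q$, let the parameters be admissible with $T=\lfloor e^{c_0/\eta}\rfloor$, and let $\mathcal E$ be the event of Theorem 2(b). Then $\mathbb E[\mathbf 1_{\mathcal E}\operatorname{dist}(Z_t,Z^\star(W_\infty))]$ is at least $c$ for $t\le c/(\eta\rho)$. Its average over $T/2\le t<T$ is at least $c(\rho+\eta/\rho)$.*

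Hence neither the time scale nor either error term in (10) can be improved in general. The example is consistent with (2), but it shows that the drift in (2) need not lead to equal norms.

## 4 SAM for Overparametrized Problems

For OP the loss is $f(x^\top y)$, and Assumption 2(ii) reads $\mathbb Ef_\xi'(w)^2>0$ for all $w$. Here $R(Z)=\mathbb E|f'_\xi(x^\top y)|\,\|Z\|$, so the selected factorization is balanced. Theorem 3 of Li, Zhang and He gives a condition under which $|\mathcal B_t|$ decreases at a given instant of the limiting flow. The discrete algorithm has an exponential rate.

**Theorem 4.** *For OP, suppose Assumptions 1 and 2 hold and the parameters are admissible. There is a typical event $\mathcal E$ such that*

$$\mathbb E[\mathbf 1_{\mathcal E}|\mathcal B_t|]\le e^{-c\eta\rho t}|\mathcal B_0|+C\eta\rho\qquad(t\le T).$$

*If $f'(0)\,x_0^\top y_0<0$, the term $C\eta\rho$ can be dropped.*

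## 5 The Regularizer beyond Two Factors

The mechanism behind Theorem 2(a) uses only symmetry. Consider losses $h_\xi(w)$ on $\mathbb R^n$, and a symmetric matrix $S$ with $h_\xi(e^{sS}w)=h_\xi(w)$ for all $s,w,\xi$. With $g=\nabla h_\xi(w)$, put

$$m_S(w)=\mathbb E\big[\langle g,Sg\rangle/\|g\|\big].$$

**Theorem 5.** *Suppose the gradients, Hessians and Hessian Lipschitz constants of $h_\xi$ are bounded on bounded sets, uniformly in $\xi$. Let $\tau$ be the exit time of SAM from a fixed compact set containing $w_0$. For all $\eta,\rho\in(0,1]$ and $T\ge1$,*

$$\frac1T\sum_{t<T}\mathbb E\big[\mathbf 1_{t<\tau}\,m_S(w_t)^2\big]\le C\Big(\frac1{\eta\rho^2T}+\frac\eta{\rho^2}+\rho^2\Big).$$

No nondegeneracy of the noise is needed. The theorem applies to each adapter of a smooth multi-layer LoRA model.

**Deep and tensorized models.** Suppose $w$ has $k$ blocks, and rescaling them by $a_i>0$ with $\prod_i a_i=1$ preserves each loss. Put $m_i=\mathbb E[\|g_i\|^2/\|g\|]$, so that $R=\sum_im_i$. By the Cauchy–Schwarz and AM–GM inequalities, the value of $R$ after any such rescaling is at least $\sum_im_i/a_i\ge k\min_im_i$.

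Thus $R(w)$ exceeds its infimum over rescalings by at most $k\max_{i,j}|m_i-m_j|$. Each difference $m_i-m_j$ has the form $m_S$, so Theorem 5 bounds the mean square of this gap. For bounded trajectories and smooth losses, this identifies the outcome of the norm dynamics of Cao et al. (2025).

## 6 Discussions

Under nondegenerate noise, SAM equalizes the normalized second moments of the two gradient blocks. This condition determines one factorization up to rotation, which is the global minimizer of $R$ for the given product. It yields equal norms for OP. For NOP the noise determines the ratio of the norms.

**Limitations and open questions.** Assumption 2 is additional to the smoothness behind (2). It replaces the hypothesis of bounded iterates and excludes interpolation. Assumption 1 excludes unbounded noise. Apart from those in (7), the constants are not explicit in the dimensions. We do not claim that the time-average bound (9) is optimal. Unbounded noise and adaptive base optimizers remain open.

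## A Basic Tools

In one-step estimates, $\mathbb E$ is conditional on the current iterate. On bounded sets, Assumption 1 makes $\nabla h_\xi$ bounded and Lipschitz, uniformly in $\xi$. Hence

$$\tilde g=g+O(\rho)=O(1),\qquad \mathbb E[h^+-h]\le-\tfrac\eta2\|\nabla h\|^2+C\eta(\rho^2+\eta).\tag{12}$$

For symmetric $S$, the map $g\mapsto\langle g,Sg\rangle/\|g\|$ is $3\|S\|$-Lipschitz. Thus $M$ and $m_S$ are Lipschitz on bounded sets.

We will iterate one-step bounds for nonnegative quantities up to a stopping time $\tau$. This is done by multiplying by $\mathbf 1_{t<\tau}$ and using $\mathbf 1_{t+1<\tau}\le\mathbf 1_{t<\tau}$.

### A.1 Proof of Lemma 1

Write $(\tilde X,\tilde Y)=Z+\epsilon$ and $\tilde G=\nabla f_\xi(\tilde X\tilde Y^\top)$. Then $\tilde X^\top\tilde g_X=\tilde X^\top\tilde G\tilde Y=(\tilde Y^\top\tilde g_Y)^\top$. The term of $B^+-B$ linear in $\eta$ is therefore

$$-\eta\operatorname{sym}(X^\top\tilde g_X-Y^\top\tilde g_Y)=\eta\operatorname{sym}(\epsilon_X^\top\tilde g_X-\epsilon_Y^\top\tilde g_Y).$$

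Adding the quadratic term gives (4). Substituting $\tilde g=g+O(\rho)$ gives (5). ∎

### A.2 A Drift Lemma

The following is a version of Hajek's argument.

**Lemma 3.** *Let $V_t$ be adapted, let $\tau$ be a stopping time, and let $a,b>0$ and $v\in\mathbb R$. Suppose that, on $\{t<\tau\}$, we have $|V_{t+1}-V_t|\le b$, and the conditional mean of this increment is at most $-a$ whenever $V_t\ge v$. Then, with probability at least $1-Te^{-a/(2b^2)}$,*

$$V_t\le\max\{V_0-at/2,\ v+b\}+\tfrac12\qquad\text{for all }t\le\min(T,\tau).$$

*Proof.* Put $\lambda=a/b^2$. For each $s<T$, consider the process $\exp\big(\lambda[V_t-V_s+a(t-s)/2]\big)$, $t\ge s$. Stop it at the first $t\ge s$ with $V_t<v$ or $t\ge\tau$. Hoeffding's lemma shows that it is a supermartingale. By Ville's inequality, it reaches $e^{\lambda/2}$ with probability at most $e^{-\lambda/2}$.

Exclude these $T$ events, and take $t\le\min(T,\tau)$ with $V_t\ge v$. Let $s$ be the least index with $V_s,\dots,V_t\ge v$. Then $V_t\le V_s-a(t-s)/2+1/2$. Either $s=0$ or $V_s\le v+b$, and the claim follows. ∎

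## B Proofs for NOP

### B.1 Proof of Theorem 1

Put $N^2=\|X^\top X\|^2+\|Y^\top Y\|^2$. Then

$$N^2=4\|B\|^2+2\|W\|^2,\qquad \|Z\|^2\le\sqrt{2r}\,N.\tag{13}$$

Consequently the set

$$\mathcal S=\big\{Z:\ W\in\mathcal K,\ \|B\|^{1/2}\le1+\max(\|B_0\|,K)^{1/2}\big\}$$

is compact. Let $\tau$ be the first time $Z_t\notin\mathcal S$. The following one-step estimates hold on $\mathcal S$.

**The loss.** If $h\ge\ell+1$, then $\|W\|>D$, so $\langle\nabla h,Z\rangle=2\langle\nabla f(W),W\rangle\ge2\gamma$. Hence $\|\nabla h\|\ge c$, and (12) gives $\mathbb E[h^+-h]\le-c\eta$. The increments of $h$ are $O(\eta)$. By Lemma 3, $h(Z_t)\le\ell+2$ for all $t\le\min(T,\tau)$, except with probability $Te^{-c/\eta}$.

**The imbalance.** Expanding the definitions gives

$$2\langle B,M\rangle=\mathbb E\,\frac{\|G^\top XX^\top\|^2+\|GYY^\top\|^2-\|G^\top W\|^2-\|GW^\top\|^2}{\|g\|}.$$

Since $\|g\|\le\Gamma\|Z\|$, the positive terms contribute at least $\sigma^2N^2/(\Gamma\|Z\|)$. For the negative terms,

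$$\|G^\top W\|^2+\|GW^\top\|^2\le\Gamma\omega\big(\|g_Y\|\|Y\|+\|g_X\|\|X\|\big)\le\Gamma\omega\|g\|\|Z\|.$$

Suppose $\|B\|\ge K$. Then $N\ge2\|B\|\ge2K$, and (13) yields

$$2\langle B,M\rangle\ge\frac N{\|Z\|}\Big(\frac{\sigma^2N}\Gamma-\sqrt{2r}\,\Gamma\omega\Big)\ge\frac{\sigma^2N^2}{2\Gamma\|Z\|}\ge\kappa\|B\|^{3/2}.$$

Let $V=\max(\|B\|,K/2)^{1/2}$. Its increments are $O(\eta\rho)$ by (5). Where $\|B\|>K/2$, it is smooth in $B$ with gradient $B/(2\|B\|^{3/2})$. Thus, when $V\ge\sqrt K$,

$$\mathbb E[V^+-V]\le-\kappa\eta\rho/4+C(\eta\rho^2+\eta^2)\le-\kappa\eta\rho/5.$$

Lemma 3 gives (7) for $t\le\min(T,\tau)$, except with probability $Te^{-c/(\eta\rho)}$.

The two bounds place $Z_{\min(T,\tau)}$ in $\mathcal S$, so $\tau>T$. For small $c_0$, the event on which both hold is typical. ∎

We keep the notation $\mathcal S$ and $\tau$ in the rest of Appendices B and C.

### B.2 Proof of Lemma 2

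Choose $\sigma,\Gamma$ as in (6) for the bounded set of products under consideration. From $\|g\|\le\Gamma\|Z\|$ and $\mathbb E\|g\|^2\ge\sigma^2\|Z\|^2$ we obtain

$$\sigma^2\|Z\|/\Gamma\le R(Z)\le\Gamma\|Z\|.\tag{14}$$

**Convexity on orbits.** The orbit of $Z$ is $\{(XQ,YQ^{-\top}):Q\text{ invertible}\}$. By polar decomposition, each point of the orbit is a rotation of the endpoint $Z(1)$ of a path

$$Z(s)=(Xe^{sA},Ye^{-sA}),\qquad A=A^\top.$$

Along this path $g(s)=e^{s\mathsf A}g$, where $\mathsf Ag=(-g_XA,g_YA)$ defines a self-adjoint operator. For $\varphi(s)=R(Z(s))$, we get $\varphi'(s)=\langle A,M(Z(s))\rangle$ and

$$\varphi''(s)=\mathbb E\Big[\frac{2\|\mathsf Ag(s)\|^2}{\|g(s)\|}-\frac{\langle\mathsf Ag(s),g(s)\rangle^2}{\|g(s)\|^3}\Big]\ge\mathbb E\frac{\|\mathsf Ag(s)\|^2}{\|g(s)\|}\ge\frac{\sigma^2\|\dot Z(s)\|^2}{\Gamma\|Z(s)\|}.\tag{15}$$

Differentiation under the expectation is valid because the derivatives of $\|g(s)\|$ are $O(\|g\|)$. The orbit $\{0\}$ is trivial and can be ignored.

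The function $\psi(s)=\|Z(s)\|^2$ satisfies $\psi''=4\|\dot Z\|^2$ and $\psi(0)+\psi(1)-2\psi(\frac12)=\|Z(1)-Z(0)\|^2$. In particular $\psi$ is convex, so bounded endpoints give a bounded path. By (15), $\varphi-c\psi$ is then convex on $[0,1]$. Hence, for $Z,Z'$ in one orbit and in a bounded set,

$$c\operatorname{dist}(Z,Z')^2\le R(Z)+R(Z')-2\inf_{\text{orbit}}R.\tag{16}$$

**At most one zero of $M$.** Suppose $M(Z)=0$. For every $v$,

$$\mathbb E\big[\|G^\top Xv\|^2/\|g\|\big]=\mathbb E\big[\|GYv\|^2/\|g\|\big].$$

Assumption 2(ii) then gives $\ker X=\ker Y$. After a rotation, $X=[X_1,0]$ and $Y=[Y_1,0]$, where $X_1,Y_1$ have full column rank, necessarily equal to $\operatorname{rank}W$. Any two such factorizations of $W$ lie on one orbit. Two zeros of $M$ are thus joined, up to rotation, by a path with $\varphi'(0)=\varphi'(1)=0$. By (15) this path is constant.

**Existence and growth.** Fix any factorization $Z$ of $W$. Take a minimizing sequence for $R$ on its orbit, with values at most $R(Z)$. By (14), its norms are at most $(\Gamma/\sigma)^2\|Z\|$, so it has a limit point $Z^\star$ with product $W$.

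The orbit of $Z^\star$ lies in the closure of the orbit of $Z$. Hence $Z^\star$ minimizes $R$ on its own orbit, and $M(Z^\star)=0$. By the previous step, $Z^\star$ is independent of $Z$ up to rotation. Passing to the limit in (16) proves the first inequality of (8), and with it global minimality and uniqueness.

**The first upper bound.** Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $A$. Put $p_i=\mathbb E[\|g_Yv_i\|^2/\|g\|]$ and $q_i=\mathbb E[\|g_Xv_i\|^2/\|g\|]$. Since $\|e^{\mathsf A}g\|\ge\langle g,e^{\mathsf A}g\rangle/\|g\|$,

$$\varphi(1)\ge\sum_i(p_ie^{\lambda_i}+q_ie^{-\lambda_i})\ge2\sum_i\min(p_i,q_i)=R(Z)-\sum_i|v_i^\top M(Z)v_i|.$$

Taking the infimum over $A$ gives $R(Z)-R(Z^\star)\le\sqrt r\,\|M(Z)\|$.

**The second upper bound.** Suppose $s_r(W)>0$. All factorizations of $W$ then form one orbit. For a unit vector $v$, put $w=Y(Y^\top Y)^{-1}v$, which lies in the row space of $W$. We have $w^\top Yv=1$ and $Ww=Xv$. Therefore

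$$\|Xv\|\|Yv\|\ge s_r(W)\|w\|\|Yv\|\ge s_r(W).$$

Applying this to the eigenvectors of $A$ gives $\|\dot Z(s)\|^2\ge2s_r(W)\|A\|^2$. On a path from a rotation of $Z^\star$ to $Z$, (15) now implies

$$c\,s_r(W)\|A\|^2\le\varphi'(1)\le\|A\|\|M(Z)\|.$$

By convexity, $R(Z)-R(Z^\star)\le\varphi'(1)\le C\|M(Z)\|^2/s_r(W)$. ∎

### B.3 Proof of Theorem 2(a)

Apply Theorem 5, proved independently in Appendix D, with the compact set $\mathcal S$. For symmetric $A$, the operator $S(X,Y)=(XA,-YA)$ is self-adjoint and has $m_S=-\langle A,M\rangle$. Summing over an orthonormal basis of symmetric matrices bounds $T^{-1}\sum_{t<T}\mathbb E[\mathbf 1_{t<\tau}\|M(Z_t)\|^2]$ by the right side of (9).

For $t<\tau$, (8) gives $\Delta_t^4+s_r(W_t)\Delta_t^2\le C\|M(Z_t)\|^2$. Take $\mathcal E=\{\tau>T\}$. ∎

### B.4 Proof of Theorem 2(b)

**Step 1: geometry.** The set $\mathcal M=\{XY^\top=W_\infty\}$ is a single orbit and a closed smooth submanifold. Its tangent vectors at $Z$ are

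$$A\cdot Z:=(XA,-YA^\top),\qquad A\in\mathbb R^{r\times r}.$$

On compact subsets of $\mathcal M$ we have $\|A\cdot Z\|\asymp\|A\|$. Let $\pi$ be the nearest-point projection onto $\mathcal M$, which is smooth on a tubular neighborhood. Put $\delta=\|Z-\pi Z\|$ and $U=h-f(W_\infty)$.

Fix a small constant $\zeta>0$, and let $\mathcal T=\{Z\in\mathcal S:\|W-W_\infty\|\le\zeta\}$. We require the inequalities of Assumption 3 to hold within distance $2\zeta$ of $W_\infty$. By compactness, a small $\zeta$ places $\mathcal T$ inside the tubular neighborhood and makes $\delta$ uniformly small there.

At full-rank pairs, the product map is a submersion onto the rank-$r$ manifold. Hence $\delta\asymp\|W-W_\infty\|$ and $\|\nabla h\|\asymp\|P_W\nabla f(W)\|$ on $\mathcal T$. Also, $\nabla h$ is locally Lipschitz and vanishes on $\mathcal M$. Together with Assumption 3, this gives

$$U\asymp\delta^2\asymp\|\nabla h\|^2\quad\text{on }\mathcal T.\tag{17}$$

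**Step 2: entering and staying in $\mathcal T$.** The gradient flow decreases $h$ and conserves $B$, so it stays in $\mathcal S$. Choose a time $s_0$ at which it satisfies $\|W-W_\infty\|<\zeta$ and $U<\mu\zeta^2/4$. Put $t_0=\lceil s_0/\eta\rceil$.

Before $\tau$, the vector $\tilde g$ equals $\nabla h$, plus $O(\rho)$, plus a bounded martingale difference. By the maximal Azuma inequality, $\eta$ times the partial sums of these differences stays below any fixed tolerance up to $t_0$, except with probability $Ce^{-c/\eta}$. The discrete Grönwall inequality compares the iterates with the flow. For small $c_0$, it shows that $Z_{t_0}$ satisfies the same two inequalities on a typical event.

Let $\tau'$ be the minimum of $\tau$ and the first $t\ge t_0$ with $Z_t\notin\mathcal T$. Apply Lemma 3 from time $t_0$ to $U/(\mu\zeta^2)$, with $v=1/4$. By (12) and (17), we may take $a=c\eta$ and $b=C\eta$. On a typical event, $U\le\mu\zeta^2$ for $t_0\le t\le\min(T,\tau')$.

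One step moves $W$ by $O(\eta)$, so at these times $\|W_t-W_\infty\|\le2\zeta$. Quadratic growth improves this to $\|W_t-W_\infty\|\le\zeta$. Combined with Theorem 1, this shows that $\mathcal E=\{\tau'>T\}$ is typical.

**Step 3: the normal direction.** On $\mathcal T$, (12) and (17) give

$$\mathbb E[U^+-U]\le-c\eta U+C\eta(\rho^2+\eta),\qquad (U^+-U)^2\le C\eta^2U+C\eta^4.$$

Expanding $(U^+)^2$ and applying Young's inequality yields

$$\mathbb E(U^+)^2\le(1-c\eta)U^2+C\eta(\rho^2+\eta)^2.$$

Put $t_1=t_0+\lceil C\eta^{-1}\log(1/\rho)\rceil$. Then $\eta\rho t_1\le C$, and

$$\mathbb E[\mathbf 1_{t<\tau'}\delta_t^4]\le C(\rho^2+\eta)^2\qquad(t\ge t_1).\tag{18}$$

**Step 4: the tangential direction.** In the orbit coordinate $Q$, the restriction of $R$ to $\mathcal M$ is $\mathbb E\|(g_XQ^{-\top},g_YQ)\|$. Every $Q$-derivative of the integrand is locally $O(\|g\|)$, so this restriction is smooth. Its derivative in the direction $A\cdot Z$ is $\langle A,M(Z)\rangle$.

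Write $Z^\star=Z^\star(W_\infty)$, and define

$$V(Z)=R(\pi Z)-R(Z^\star)\ge0,\qquad \nu=\|\nabla_{\mathcal M}R(\pi Z)\|\asymp\|M(\pi Z)\|.$$

Lemma 2 gives

$$c\operatorname{dist}(\pi Z,Z^\star)^2\le V\le C\nu^2.\tag{19}$$

Invariance of $h_\xi$ implies $\langle A\cdot(Z+\epsilon),\tilde g\rangle=0$ for every $A$. Therefore

$$\langle A\cdot\pi Z,\tilde g\rangle=-\langle A\cdot\epsilon,\tilde g\rangle-\langle A\cdot(Z-\pi Z),\tilde g\rangle.\tag{20}$$

This identity has two consequences. First, the component of $\tilde g$ tangent at $\pi Z$ is $O(\rho+\delta)$. Since $D\pi(Z)$ annihilates the normal space at $\pi Z$,

$$\|D\pi(Z)\tilde g\|\le C(\rho+\delta).\tag{21}$$

Second, take expectations in (20). The first term on the right gives $\rho\langle A,M(Z)\rangle+O(\rho^2\|A\|)$. The second is $O(\|A\|\delta(\delta+\rho))$, because $\mathbb E\tilde g=\nabla h+O(\rho)$. Since $M$ is Lipschitz,

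$$\mathbb E\langle A\cdot\pi Z,\tilde g\rangle=\rho\,\langle A\cdot\pi Z,\nabla_{\mathcal M}R(\pi Z)\rangle+O\big(\|A\|(\rho^2+\delta^2)\big).\tag{22}$$

The vector $\nabla V(Z)=D\pi(Z)^\top\nabla_{\mathcal M}R(\pi Z)$ is tangent at $\pi Z$. It differs from $\nabla_{\mathcal M}R(\pi Z)$ by at most $C\delta\nu\le\nu/2$, because $D\pi(\pi Z)$ is the tangent projector. Hence it equals $A\cdot\pi Z$ for some $A$ with $\|A\|\le C\nu$, and (22) gives

$$\mathbb E\langle\nabla V,\tilde g\rangle\ge\tfrac12\rho\nu^2-C\nu(\rho^2+\delta^2).$$

Differentiating $V=V\circ\pi$ twice and using (21), we also have

$$\nabla^2V(Z)[\tilde g,\tilde g]=\nabla^2V(\pi Z)[D\pi(Z)\tilde g,D\pi(Z)\tilde g]+\langle\nabla V(\pi Z),D^2\pi(Z)[\tilde g,\tilde g]\rangle=O(\rho^2+\delta^2+\nu).$$

Put $\theta=\rho^2+\delta^2+\eta$. Taylor's formula with remainder $O(\eta^3)$ gives

$$\mathbb EV^+\le V-\tfrac12\eta\rho\nu^2+C\eta\nu\theta+C\eta^2\theta\le(1-c\eta\rho)V+C\eta\theta^2/\rho.$$

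The last inequality uses Young's inequality, $\eta\le\theta$, and (19).

**Step 5: conclusion.** Iterate this bound from $t_1$. Using (18), the boundedness of $V$ on $\mathcal T$, and $\eta\rho t_1\le C$, we obtain

$$\mathbb E[\mathbf 1_{t<\tau'}V(Z_t)]\le Ce^{-c\eta\rho t}+C(\rho+\eta/\rho)^2\qquad(t\ge t_1).$$

By (19), $\operatorname{dist}(Z_t,Z^\star)^2\le2\delta_t^2+CV(Z_t)$. By (18), the first term contributes at most $C(\rho^2+\eta)\le C(\rho+\eta/\rho)^2$. This proves (10) for $t\ge t_1$. For $t<t_1$, it follows from boundedness and $\eta\rho t_1\le C$. ∎

### B.5 Proof of Corollary 1

A balanced rank-one factorization has squared norm $2\|W\|$. Comparing with it in (14) gives $\|Z^\star\|^2\le C\|W\|=Cs_1(W)$. With $\Delta=\operatorname{dist}(Z,Z^\star)$,

$$|\mathcal B-\mathcal B^\star|^2\le\tfrac14\Delta^2(\Delta+2\|Z^\star\|)^2\le C(\Delta^4+s_1(W)\Delta^2).$$

This proves the first claim.

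For the second, put $a=\|x^\star\|\|G^\top u\|$ and $b=\|y^\star\|\|Gv\|$. The equation $M(Z^\star)=0$ reads $\mathbb E[\vartheta a]=\mathbb E[\vartheta b]$, where $\vartheta=(a+b)/\sqrt{a^2+b^2}\in[1,\sqrt2]$, and $\vartheta=1$ if $a=b=0$. Hence $\mathbb Ea/\mathbb Eb\in[1/\sqrt2,\sqrt2]$. ∎

### B.6 Proof of Theorem 3

The noise has mean zero, with $\mathbb E[N_\xi N_\xi^\top]=\operatorname{diag}(p,q)$ and $\mathbb E[N_\xi^\top N_\xi]=\operatorname{diag}(q,p)$. The mean loss is $\frac12\|W-e_1e_1^\top\|^2$, and the gradient flow is stationary at $Z_0$. Assumptions 1–3 follow, with $W_\infty=e_1e_1^\top$.

At $(\alpha e_1,e_1/\alpha)$ with $\alpha>0$, we have $R=p\alpha+q/\alpha$. Thus $Z^\star$ has $\alpha^2=q/p$, which gives the stated value of $\mathcal B^\star$. On $\mathcal E$, (5) gives $|\mathcal B_t|\le C\eta\rho t$. Since $\mathcal B^\star\neq0$, the first lower bound follows.

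For the second, put $J(Z)=\mathbb E[\mathcal B^+-\mathcal B\mid Z]$. At $Z^\star$ with $N_\xi=\pm e_1e_2^\top$, direct substitution gives

$$\epsilon=(0,\pm\rho e_2),\qquad \tilde g=(1+\rho\alpha)(\rho e_1,\pm\alpha e_2).$$

By (4), the increment of $\mathcal B$ is

$$-\eta\rho\alpha(1+\rho\alpha)+\tfrac{\eta^2}2(1+\rho\alpha)^2(\rho^2-\alpha^2).$$

The other type of sample gives the negative of this expression, with $1/\alpha$ in place of $\alpha$. Since $p\alpha=q/\alpha$ and $q/\alpha^2-p\alpha^2=p-q$,

$$J(Z^\star)=(p-q)(\eta\rho^2+\eta^2/2)+O(\eta^2\rho).$$

Hence $|J(Z^\star)|\ge c\eta\rho(\rho+\eta/\rho)$.

Next we claim that, on $\mathcal S$,

$$|J(Z)-J(Z^\star)|\le C\eta\rho\operatorname{dist}(Z,Z^\star).\tag{23}$$

The function $J$ is even. Near $\pm Z^\star$, all four sample gradients are nonzero, so $\epsilon/\rho$ and $\tilde g$ are Lipschitz in $Z$, uniformly in $\rho$. There (23) follows from (4) and $\eta\le\rho$. Away from $\pm Z^\star$, it follows from $|J|\le C\eta\rho$.

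The sum of $\mathbb E[\mathbf 1_{t<\tau}J(Z_t)]$ over $T/2\le t<T$ telescopes to $O(1)$. Averaging (23) over this range gives

$$\operatorname{avg}_t\mathbb E[\mathbf 1_{t<\tau}\operatorname{dist}(Z_t,Z^\star)]\ge c\Big(\rho+\frac\eta\rho\Big)-\frac C{\eta\rho T}.$$

Replacing $\mathbf 1_{t<\tau}$ by $\mathbf 1_{\mathcal E}$ costs at most $Ce^{-c/\eta}$. Both losses are negligible for small $c_0$, because $\rho+\eta/\rho\ge2\sqrt\eta$, $\rho\ge\eta$, and $T\ge\lfloor e^{1/\sqrt\eta}\rfloor$. ∎

## C Proof for OP (Theorem 4)

The point $Z=0$ is fixed, so assume $Z\ne0$. Let $G$ and $\tilde G$ be the scalar derivatives of $f_\xi$ before and after the perturbation. Put $a=\eta\rho\operatorname{sgn}(G)\tilde G/\|Z\|$. Then

$$x^+=(1-a)x-\eta\tilde Gy,\qquad y^+=(1-a)y-\eta\tilde Gx,$$

and hence

$$\mathcal B^+=\big[(1-a)^2-\eta^2\tilde G^2\big]\mathcal B.$$

On $\mathcal S$ we have $\mathbb E|G|\ge\sigma^2/\Gamma$ and $\tilde G=G+O(\rho)$. Therefore $\mathbb Ea\ge c\eta\rho$ and $\mathbb Ea^2\le C\eta^2\rho^2/\|Z\|^2$. Since $\eta\le c_0\rho$,

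$$\mathbb E|\mathcal B^+|\le\Big(1-c\eta\rho+\frac{C\eta^2\rho^2}{\|Z\|^2}\Big)|\mathcal B|.\tag{24}$$

Using $|\mathcal B|\le\|Z\|^2/2$ and iterating up to $\tau$ proves the first claim, with $\mathcal E=\{\tau>T\}$.

For the second, write $w=x^\top y$. By symmetry, assume $w_0>0$ and $f'(0)<0$. Choose $\zeta\in(0,w_0)$ with $f'\le-c$ on $[0,\zeta]$. When $\zeta/4\le w\le\zeta$, we have $\|Z\|^2\ge2w\ge\zeta/2$, so

$$\mathbb E[w^+-w]=-\eta f'(w)\|Z\|^2+O(\eta\rho+\eta^2)\ge c\eta.$$

Apply Lemma 3 to $-w/\zeta$ with $v=-1$, stopping at $\tau$ or when $w<\zeta/4$. On a typical event, this stopping time exceeds $T$. Before it occurs, $\|Z\|^2\ge\zeta/2$, so the last term of (24) is absorbed into $c\eta\rho$. Iterating proves the claim. ∎

## D Proof for General Symmetries (Theorem 5)

Let $\mathcal S$ be the given compact set, and let $\Omega$ be a closed ball containing its $2$-neighborhood. Put $\Phi=h+\rho R$, where $R(w)=\mathbb E\|\nabla h_\xi(w)\|$.

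**SAM follows an approximate subgradient of $\Phi$.** Fix $w\in\mathcal S$, and let $e=g/\|g\|$. For $w'\in\Omega$ and a sufficiently large constant $\Lambda$,

$$\begin{aligned}h_\xi(w')+\rho\|\nabla h_\xi(w')\|&\ge h_\xi(w')+\rho\langle e,\nabla h_\xi(w')\rangle\\&\ge h_\xi(w)+\rho\|g\|+\langle g+\rho\nabla^2h_\xi(w)e,\,w'-w\rangle-\tfrac\Lambda2\|w'-w\|^2.\end{aligned}$$

This also holds when $g=0$. Since $\tilde g=g+\rho\nabla^2h_\xi(w)e+O(\rho^2)$, taking expectations gives

$$\Phi(w')\ge\Phi(w)+\langle\mathbb E\tilde g,w'-w\rangle-C\rho^2\|w'-w\|-\tfrac\Lambda2\|w'-w\|^2.\tag{25}$$

Enlarge $\Lambda$ so that $\Phi$ is $\Lambda$-Lipschitz on $\Omega$ for all $\rho\le1$.

**Descent of the envelope.** Define

$$\Psi(w)=\min_{w'\in\Omega}\big\{\Phi(w')+\Lambda\|w'-w\|^2\big\}.$$

Let $\hat w$ attain the minimum, and put $u=\|\hat w-w\|$. The inequality $\Phi(\hat w)+\Lambda u^2\le\Phi(w)$ gives $u\le1$, so $\hat w$ is interior to $\Omega$. Combined with (25), it also gives $\langle\mathbb E\tilde g,\hat w-w\rangle\le-\Lambda u^2/2+C\rho^2u$. Therefore

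$$\mathbb E\Psi(w^+)\le\Phi(\hat w)+\Lambda\,\mathbb E\|\hat w-w+\eta\tilde g\|^2\le\Psi(w)-c\eta u^2+C\eta(\rho^4+\eta).\tag{26}$$

**The symmetry direction.** Along $s\mapsto e^{sS}\hat w$, the loss is constant and $\nabla h_\xi(e^{sS}\hat w)=e^{-sS}\nabla h_\xi(\hat w)$. Thus $\Phi$ is differentiable along this curve, with derivative $-\rho m_S(\hat w)$ at $s=0$. Minimality of $\hat w$ gives

$$\rho\,m_S(\hat w)=2\Lambda\langle S\hat w,\hat w-w\rangle.$$

Since $m_S$ is Lipschitz and $\rho\le1$, we obtain $\rho|m_S(w)|\le Cu$. Substituting into (26), for every $w\in\mathcal S$,

$$\mathbb E\Psi(w^+)\le\Psi(w)-c\eta\rho^2m_S(w)^2+C\eta(\rho^4+\eta).$$

Sum over $t<\min(T,\tau)$ and take expectations. We have $\Psi(w_0)-\inf\Psi\le\Phi(w_0)-\min_\Omega\Phi\le C$. Dividing by $c\eta\rho^2T$ completes the proof. ∎
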